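# Generic dual attainability is equivalent to exactness for Parrilo relaxations of multi-standard quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a Frank–Wolfe type theorem of Schachinger and Bomze, the copositive dual of a quadratic problem over a product of at least two simplices is attained whenever the primal solution is unique, hence for almost every objective. We ask what remains of this if the linear constraints are kept, but the completely positive cone is replaced by the doubly nonnegative cone or by any level of Parrilo's hierarchy. We show that, for almost every objective, the dual is attained if and only if the relaxation is exact. For almost every inexact objective, the best dual point of norm at most $R$ misses the optimal value by $\Theta(1/R)$. The same holds over every standard-form polytope which contains a positive point and has no simplex face with five vertices of pairwise disjoint supports. For the doubly nonnegative cone, this condition on the faces is also necessary.

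*Mathematics Subject Classification.* Primary: 90C20; Secondary: 90C22, 90C46.

*Key words and phrases.* Copositive Programming, Dual Attainability, Exact Relaxation.

## 1. Introduction

The completely positive reformulation of a quadratic problem over a product of simplices violates Slater's condition, and its dual need not be attained. Schachinger and Bomze [15] proved that this defect is exceptional: it cannot occur if the primal solution is unique. Computations, however, use tractable cones in place of the completely positive one. Is the defect still exceptional then? For the usual semidefinite approximations, with the linear constraints left unchanged, we find that up to a null set of objectives it occurs precisely when the approximation changes the optimal value.

A zero duality gap for such programs follows from Kim and Kojima [10], and underlies the penalty method of Kim, Kojima and Toh [11]. Cifuentes, Dey and Xu [3] construct nearly optimal copositive dual points and give a further example of non-attainability. Attainability can be restored by facial reduction, which adds constraints; see Bomze et al. [1] and Hou, Tang and Toh [9]. Pataki [14] characterizes the semidefinite systems for which strong duality fails for *some* objective, whereas it holds if *all* data are generic; see Dür et al. [6]. For constrained eigenvalue problems, Wang and Xia [16] separate finite from asymptotic convergence of a quadratic penalty. To our knowledge, no earlier work ties attainability for typical objectives to exactness.

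Section 2 introduces the relaxations, and Section 3 contains the main results. We start from an observation in [15]: two matrices may define the same objective on the feasible set and yet differ as to dual attainability. For a broad class of scaling-invariant certificates, and under a mild condition on the faces of the polytope, we show that *every* inexact objective has an unattained dual in almost all of its representations (Theorem 3.1). For semidefinite hierarchies such as Parrilo's, an exact penalization supplies the opposite implication for almost all exact objectives. This yields the equivalence in Theorem 3.3. Section 4 shows that the face condition is sharp for the doubly nonnegative cone.

## 2. Relaxations of Multi-Standard Quadratic Problems

For a symmetric $M\times M$ matrix $Q$, put $q_Q(x)=x^\top Qx$ and consider

$$\operatorname{opt}(Q)=\max\{q_Q(z):z\in\Lambda\},\qquad \Lambda=\{z\in\mathbb R^M_+:Hz=b\},\tag{1}$$

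where $H$ is an $m\times M$ matrix. Throughout, $\Lambda$ is bounded and contains a point with positive coordinates. In a *multi-Standard Quadratic Problem* (m-StQP), the coordinates are partitioned into $m\ge2$ blocks, the rows of $H$ are the indicator vectors of the blocks, and $b$ is the all-ones vector $e$. We shall use the following condition.

**(F)** *No face of $\Lambda$ is a simplex with five vertices whose supports are pairwise disjoint.*

Every m-StQP satisfies (F), since adjacent vertices differ in only one block. So does every polytope written, as in Burer [2], with an additional coordinate fixed to one.

By Gordan's theorem there is $y$ such that $a:=H^\top y$ has positive coordinates, and we may normalize $b^\top y=1$. Put

$$J=I-by^\top,\qquad B=JH=H-ba^\top,\qquad L=\ker B .$$

Then $Jb=0$, and

$$\Lambda=\{z\in L\cap\mathbb R^M_+:a^\top z=1\},\qquad L^\perp=\{H^\top u:b^\top u=0\}.$$

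Two matrices are *value-equivalent* if their forms agree on $\Lambda$. This means that their difference lies in

$$\mathcal V=\{U=U^\top:q_U=0\text{ on }L\}.$$

We write $X\bullet Y=\operatorname{trace}(XY)$ and $\operatorname{sym}W=W+W^\top$, and $\circ$ denotes the coordinatewise product. Norms are Euclidean, and "almost every" refers to Lebesgue measure. The letter $\kappa$ denotes positive constants which may change from line to line.

Fix $r\ge0$ and let $w(x)=(x_1+\dots+x_M)^r=\sum_{|\beta|=r}w_\beta x^\beta$, so that $w_\beta\ge1$. Let $\mathcal P$ be a closed convex cone of forms of degree $r+2$ which are nonnegative on $\mathbb R^M_+$. We call $\mathcal P$ **admissible** if

**(P1)** it contains all monomials of degree $r+2$ and all forms $x^\beta(c^\top x)^2$ with $|\beta|=r$;

**(P2)** it is invariant under positive rescaling of the individual variables.

An admissible cone is **regular** if, in addition,

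**(P3)** there is $\kappa$ such that every $F\in\mathcal P$ agrees on $L$ with some $G\in\mathcal P$ satisfying $\|G\|\le\kappa\|F|_L\|$.

Level $r$ of Parrilo's hierarchy [13] corresponds to the cone $\mathcal P_r$ of all forms $F=\sum_\beta x^\beta s_\beta$, where $s_\beta$ is a sum of squares, homogeneous of degree $r+2-|\beta|$; see Zuluaga, Vera and Peña [17]. This cone is regular. Indeed, (P1) and (P2) are clear. Choose a nonempty, bounded, relatively open subset of $L$ on which all coordinates exceed one. There $0\le s_\beta\le F$, so $\|s_\beta|_L\|\le\kappa\|F|_L\|$. Composing each $s_\beta$ with the orthogonal projection onto $L$ gives (P3). The same estimate with $\mathbb R^M$ in place of $L$ shows that $\mathcal P_r$ is closed.

For a functional $\ell$ in the dual cone $\mathcal P^*$, let $Z_\ell$ be the matrix with entries $\ell(wx_ix_j)$. The cone $\mathcal K=\{Z_\ell:\ell\in\mathcal P^*\}$ has the dual $\mathcal K^*=\{S:wq_S\in\mathcal P\}$. We study the relaxation

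$$v(Q)=\max\{Q\bullet Z:HZH^\top=bb^\top,\ Z\in\mathcal K\}\tag{2}$$

and its dual

$$\inf\{b^\top Xb:X=X^\top,\ H^\top XH-Q\in\mathcal K^*\}.\tag{3}$$

If $\mathcal P$ consists of all copositive quadratic forms, this is the pair considered in [15]. If $\mathcal P=\mathcal P_0$, then $\mathcal K$ is the cone of *doubly nonnegative* matrices, i.e., of positive-semidefinite matrices without negative entries. We call $Q$ **exact** if $v(Q)=\operatorname{opt}(Q)$. Finally, put

$$\gamma_Q(R)=\inf\{b^\top Xb-v(Q):X\text{ is (3)-feasible},\ \|X\|\le R\}.$$

**Proposition 2.1.** *Let $\mathcal P$ be admissible, and let $\mathcal I$ be the space of forms of degree $r+2$ vanishing on $L$.*

*(a) The cone $\mathcal K$ is closed and lies between the completely positive and the doubly nonnegative cone. The feasible set of (2) is the compact set $\{Z\in\mathcal K:BZ=0,\ a^\top Za=1\}$, and (3) has the value $v(Q)$.*

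*(b) For $\ell\in\mathcal P^*$, we have $BZ_\ell=0$ if and only if $\ell$ vanishes on $\mathcal I$.*

*(c) If $\mathcal P$ is regular, then for every $Q$ there are $G\in\mathcal P$ and a vector $g$ of forms of degree $r+1$ such that*

$$f_Q:=w\cdot\big(v(Q)(a^\top x)^2-q_Q\big)=G+(Bx)^\top g,\qquad\|g\|\le\kappa\|Q\|,\tag{4}$$

*with $\kappa$ independent of $Q$.*

*(d) If $\mathcal P$ is regular, then $\gamma_Q(R)=O(1/R)$ as $R\to\infty$, for every $Q$.*

*Proof.* (a) The inclusions follow from (P1) and from the fact that evaluations at points of $\mathbb R^M_+$ belong to $\mathcal P^*$. Let $\alpha=\min_i a_i^2$. Then $aa^\top-\alpha I$ has no negative entries. Moreover, every small form can be written as $\sum_{|\beta|=r}x^\beta q_{E_\beta}$ with small $E_\beta$. By (P1), $w\,(a^\top x)^2$ is therefore interior to $\mathcal P$.

Hence $\{\ell\in\mathcal P^*:a^\top Z_\ell a=1\}$ is a compact base of $\mathcal P^*$, and its image is a compact base of $\mathcal K$. Large multiples of $yy^\top$ are strictly feasible in (3), so there is no duality gap. Finally, $HZH^\top=bb^\top$ implies $a^\top Za=1$ and $BZB^\top=0$, hence $BZ=0$. The converse follows from $H=B+ba^\top$.

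(b) The space $\mathcal I$ consists of the forms $(Bx)^\top g$, which gives sufficiency. Conversely, $Z_\ell$ is a positive combination of the positive-semidefinite matrices $\ell(x^\beta xx^\top)$, $|\beta|=r$. If $B$ annihilates $Z_\ell$, it annihilates each of them, so $\ell$ vanishes on $\mathcal I$.

(c) By (P3), the cone $\mathcal P+\mathcal I$ is closed. By (a) and (b), every nonzero functional in its dual is a positive multiple of some $\ell$ with $Z_\ell$ feasible in (2), and then $\ell(f_Q)=v(Q)-Q\bullet Z_\ell\ge0$. Thus $f_Q\in\mathcal P+\mathcal I$. Since $\|f_Q\|\le\kappa\|Q\|$, it remains to choose $G$ by (P3) and to apply a linear right inverse of $g\mapsto(Bx)^\top g$.

(d) Let $T$ and $G_\beta$ be matrices with $\|G_\beta\|\le\kappa$, and let $t>0$. By (P1) and the inequality of arithmetic and geometric means,

$$\sum_{|\beta|=r}x^\beta(Bx)^\top G_\beta Tx+w\cdot\big(t\|Tx\|^2+\mu\|Bx\|^2\big)\in\mathcal P\qquad\text{for }\mu=\frac{\kappa^2}{4t}.\tag{5}$$

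Write $g=\sum x^\beta G_\beta x$ in (4) and take $T=I$. Then $X=(v(Q)+t/\alpha)yy^\top+\mu J^\top J$ is (3)-feasible with value $v(Q)+t/\alpha$, and $\|X\|=O(1/t)$ as $t\to0$. □

Assertion (c) says that the facially reduced dual is always attained. The question is whether such a certificate can be obtained from the multipliers available in (3).

## 3. Exactness and dual attainability

Passing from $Q$ to $Q+U$ with $U\in\mathcal V$ changes neither the value nor the solutions of (2). We first derive from scaling invariance a linear condition on $U$ which is necessary for dual attainability.

Fix $Q$ and $\ell\in\mathcal P^*$ such that $Z=Z_\ell$ solves (2). Put $z=Za$, so that $z\in\Lambda$ and $HZ=bz^\top$. For a form $F$ of degree $r+2$, let $d(F)\in\mathbb R^M$ have the coordinates $\ell(x_i\,\partial F/\partial x_i)$. With $f_Q$ as defined in (4), the set

$$\mathcal A_Q=\{U\in\mathcal V:d(f_Q)-2\operatorname{diag}(UZ)\in z\circ L^\perp\}\tag{6}$$

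is an affine subspace of $\mathcal V$, possibly empty.

**Lemma 3.1.** *Let $\mathcal P$ be admissible and $U\in\mathcal V\setminus\mathcal A_Q$. Then there is $c>0$ such that every $X$ which is (3)-feasible for $Q+U$ satisfies*

$$b^\top Xb-v(Q+U)\ge\frac{c}{1+\|X\|}.\tag{7}$$

*Proof.* Let $F\in\mathcal P\setminus\{0\}$. By (P2), the function

$$\varphi(\tau)=\ell\big(F(x_1,\dots,\exp(\tau)x_i,\dots,x_M)\big)$$

is nonnegative, and $\varphi'(0)=d(F)_i$. On $[-1,1]$, both $|\varphi'|$ and $|\varphi''|$ are at most $\kappa\|F\|$, with $\kappa$ independent of $F$. Taylor's formula at $\tau=-\varphi'(0)/(\kappa\|F\|)$ gives the classical estimate $\varphi'(0)^2\le2\kappa\|F\|\varphi(0)$. Hence

$$\|d(F)\|^2\le\kappa\,\|F\|\,\ell(F)\qquad\text{for all }F\in\mathcal P.\tag{8}$$

For $W\in\mathcal V$, the product rule and Proposition 2.1(b) yield

$$d(wq_W)=2\operatorname{diag}(WZ).\tag{9}$$

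Now let $X$ be feasible for $Q+U$, put $\varepsilon=b^\top Xb-v(Q)\ge0$, and write $X=(v(Q)+\varepsilon)yy^\top+X'$. Since $b^\top X'b=0$, we have $H^\top X'H\in\mathcal V$ and $H^\top X'HZ=hz^\top$ with $h=H^\top X'b\in L^\perp$. The form $F=wq_{H^\top XH-Q-U}$ belongs to $\mathcal P$ and satisfies $\ell(F)=\varepsilon$. By (9),

$$d(F)=d(f_Q)-2\operatorname{diag}(UZ)+2z\circ h+\varepsilon\,d\big(w\,(a^\top x)^2\big).$$

Let $\eta>0$ be the distance of $d(f_Q)-2\operatorname{diag}(UZ)$ from $z\circ L^\perp$, and put $\theta=\varepsilon(1+\|X\|)$. Then (8) gives $\eta\le\kappa\theta+\sqrt{\kappa\theta}$, with $\kappa$ independent of $X$. So $\theta$ is bounded away from zero. □

**Theorem 3.1.** *Let $\mathcal P$ be admissible and assume (F). If $Q$ is not exact, then $\mathcal A_Q\ne\mathcal V$. Hence, for all $U\in\mathcal V$ outside a proper affine subspace, the dual for $Q+U$ is not attained and obeys (7).*

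*Proof.* Suppose $\mathcal A_Q=\mathcal V$. Then $\operatorname{diag}(UZ)\in z\circ L^\perp$ for all $U\in\mathcal V$. Take $U=\operatorname{sym}(hc^\top)$ with $h\in L^\perp$ and $c\in\mathbb R^M$. As $Zh=0$, we have $UZ=h(Zc)^\top$, and therefore

$$h\circ u\in z\circ L^\perp\qquad\text{for all }h\in L^\perp,\ u\in\operatorname{range}Z.\tag{10}$$

Let $\sigma$ be the support of $z$, and put $L_\sigma=\{x\in L:\operatorname{supp}x\subseteq\sigma\}$. The set

$$\mathcal R=\{\rho\in\mathbb R^\sigma:\rho\circ L_\sigma\subseteq L_\sigma\}$$

is a subalgebra of $\mathbb R^\sigma$ containing the unit. It is thus spanned by the indicator vectors of a partition $\sigma_1,\dots,\sigma_k$ of $\sigma$. Write $z=z^1+\dots+z^k$ accordingly; then $z^j\in L$.

We claim that $\operatorname{range}Z\subseteq\operatorname{span}(z^1,\dots,z^k)$. Since $Z$ has no negative entries and $a$ is positive, the rows of $Z$ outside $\sigma$ vanish. So each $u\in\operatorname{range}Z$ equals $\rho\circ z$ for some $\rho\in\mathbb R^\sigma$. Given $h\in L^\perp$, (10) provides $h'\in L^\perp$ with $h_i\rho_i=h'_i$ on $\sigma$. Then $h^\top(\rho\circ x)=(h')^\top x=0$ for all $x\in L_\sigma$. Hence $\rho\in\mathcal R$, which proves the claim.

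Next we show that $k\le4$. The face $\{x\in\Lambda:\operatorname{supp}x\subseteq\sigma_j\}$ contains a multiple of $z^j$, so it has a vertex $p_j$. Let $x\in\Lambda$ be supported in $\bigcup_j\operatorname{supp}p_j$. Its part in $\sigma_j$ lies in $L\cap\mathbb R^M_+$. This part is a multiple of $p_j$, because no other point of $\Lambda$ is supported in the support of that vertex. Thus $\operatorname{conv}(p_1,\dots,p_k)$ is a face of $\Lambda$. It is a simplex with disjointly supported vertices, so (F) forces $k\le4$.

The matrix $V=[z^1,\dots,z^k]$ has the nonnegative left inverse $T=(V^\top V)^{-1}V^\top$. By the claim, $Z=VCV^\top$, where $C=TZT^\top$ is doubly nonnegative. Doubly nonnegative matrices of order at most four are completely positive; see Maxfield and Minc [12]. Hence $Z=\sum_\nu x_\nu x_\nu^\top$ with nonzero $x_\nu\in\mathbb R^M_+$. These vectors lie in $\operatorname{range}Z\subseteq L$, and $\sum_\nu(a^\top x_\nu)^2=1$. So $Z\in\operatorname{conv}\{xx^\top:x\in\Lambda\}$, and $Q$ is exact. □

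For an m-StQP and $r=0$, the condition $0\in\mathcal A_Q$ is easy to test: the ratios $(QZ)_{ii}/z_i$ with $z_i>0$ must be constant within each block. For $Z=zz^\top$ this is part of the KKT conditions. For higher rank, it does not follow from optimality.

**Example 3.1.** Take $\mathcal P_0$ and three blocks $(x_{i+},x_{i-})$, with indices modulo 3, and let $q_Q=\sum_i x_{i+}x_{(i+1)-}$. Put $\xi_i=x_{i+}-x_{i-}$ and $s_i=x_{i+}+x_{i-}$. The form $q_{Q'}=\frac14\sum_i(s_is_{i+1}-\xi_i\xi_{i+1})$ is value-equivalent to $q_Q$, and $\operatorname{opt}(Q)=1$. The identity

$$\tfrac14\sum_i s_is_{i+1}+\tfrac18\sum_i s_i^2-q_{Q'}=\tfrac18\Big(\sum_i\xi_i\Big)^2+\tfrac12\sum_i x_{i+}x_{i-}$$

gives a dual point for $Q'$ of value $9/8$.

Let $u=[\frac12,-\frac12,0]^\top$ and $\Xi=\frac32I-\frac12ee^\top$. For signs $\epsilon,\epsilon'$, put

$$Z_{i\epsilon,j\epsilon'}=\tfrac14(1+\epsilon u_i+\epsilon'u_j+\epsilon\epsilon'\Xi_{ij}).$$

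These entries are nonnegative and $\Xi-uu^\top$ is positive-semidefinite, so $Z$ is feasible. Its value is $9/8$. For $Q$, the two ratios in the first block are $5/12$ and $1/2$. Thus the dual is attained for $Q'$ but not for $Q$. The matrix $Q'$ also shows that an exceptional subspace is needed in Theorem 3.1.

We turn to exact objectives. For $z\in\Lambda$, put $T_z=I-za^\top$ and $P_z=T_z^\top T_z$, so that $q_{P_z}(x)=\|x-z\|^2$ on $\Lambda$. For $t\ge0$, let

$$\mathcal E_t=\{Q:v(Q+tP_z)=z^\top Qz\text{ for some }z\in\Lambda\}.$$

These sets are closed. The set $\mathcal E_0$ consists of the exact matrices. Since $P_z$ is positive-semidefinite, $Q\in\mathcal E_t$ implies $v(Q)=z^\top Qz$, so $\mathcal E_t\subseteq\mathcal E_0$.

As in [15], we obtain a dual solution by first choosing a linear multiplier and then adding a quadratic penalty. Here both steps must be carried out within $\mathcal P$.

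**Theorem 3.2.** *Let $\mathcal P$ be regular. There is $\kappa$ such that (3) has a solution of norm at most $\kappa/t$ whenever $0<t\le1$, $Q\in\mathcal E_t$ and $\|Q\|\le1$.*

*Proof.* Choose $z$ as in the definition of $\mathcal E_t$. Applying (4) to $Q+tP_z$ gives

$$f_Q=G+tw\|T_zx\|^2+(Bx)^\top g,\qquad G\in\mathcal P .$$

Put $\lambda=g(z)/w(z)$ and $\tilde g=g-w\,(a^\top x)\lambda$. Then $\tilde g$ vanishes at $z$, hence on the line $\mathbb Rz$. Denoting its Jacobian by $D\tilde g$, we obtain

$$\tilde g(x)=\Big(\int_0^1D\tilde g\big((a^\top x)z+\tau T_zx\big)\,d\tau\Big)T_zx=\sum_{|\beta|=r}x^\beta G_\beta T_zx .$$

By compactness of $\Lambda$ and the bound in (4), $\lambda$ and all $G_\beta$ are bounded independently of $Q$, $z$ and $t$. With $\mu$ from (5), put

$$X=v(Q)yy^\top-\tfrac12\operatorname{sym}(J^\top\lambda y^\top)+\mu J^\top J .$$

Then $b^\top Xb=v(Q)$ and $\|X\|\le\kappa/t$. Furthermore,

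$$wq_{H^\top XH-Q}=G+(Bx)^\top\tilde g+w\cdot\big(t\|T_zx\|^2+\mu\|Bx\|^2\big),$$

which belongs to $\mathcal P$ by (5). □

It remains to see that almost every exact matrix lies in some $\mathcal E_t$ with $t>0$. Qualitatively, this is an instance of generic strict complementarity; compare Drusvyatskiy and Lewis [5]. We give a direct estimate, based on the nonexpansiveness of resolvents of monotone maps. Let $\mathcal B_s$ be the closed ball of radius $s$ about the origin in the space of symmetric matrices.

**Lemma 3.2.** *If $\mathcal P$ is admissible, then $\operatorname{vol}\big((\mathcal E_0\setminus\mathcal E_t)\cap\mathcal B_1\big)=O(t)$ as $t\to0$.*

*Proof.* For each $Q\in\mathcal E_0\cap\mathcal B_1$, select a solution $z$ of (1) and put $\Psi(Q)=Q+t\operatorname{sym}(za^\top)$. We have

$$\Psi(Q)-tI+tP_z=Q+t\|z\|^2aa^\top .$$

The matrix $zz^\top$ solves (2) for the right-hand side, and $P_zz=0$. Hence $\Psi(Q)$ lies in the compact set $\mathcal D=(\mathcal E_t\cap\mathcal B_{1+\kappa t})+tI$.

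Fix a linear complement of $\{\operatorname{sym}(ca^\top):c\in\mathbb R^M\}$, and use the coordinates $Q=Q'+\operatorname{sym}(ca^\top)$ with $Q'$ in this complement. The map $\Psi$ preserves $Q'$ and sends $c$ to $c+tz$. On $\Lambda$, the objective equals $q_{Q'}(x)+2c^\top x$. For two pairs $(c,z)$ and $(\tilde c,\tilde z)$ with the same $Q'$, optimality therefore gives $(c-\tilde c)^\top(z-\tilde z)\ge0$, whence

$$\|(c+tz)-(\tilde c+t\tilde z)\|\ge\|c-\tilde c\| .$$

So each slice of $\mathcal E_0\cap\mathcal B_1$ is the image, under a nonexpansive map, of a subset of the corresponding slice of $\mathcal D$. Such maps do not increase outer Lebesgue measure. By Fubini's theorem,

$$\operatorname{vol}(\mathcal E_0\cap\mathcal B_1)\le\operatorname{vol}\mathcal D\le\operatorname{vol}(\mathcal E_t\cap\mathcal B_1)+O(t).\qquad\square$$

**Theorem 3.3.** *Assume (F) and let $\mathcal P$ be regular; for instance, take any m-StQP and any level $\mathcal P_r$. For almost every $Q$, problem (2) has a unique solution $Z$, and the following are equivalent:*

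*(a) the infimum in (3) is attained;*

*(b) $v(Q)=\operatorname{opt}(Q)$;*

*(c) $Z$ has rank one.*

*For almost every inexact $Q$, there are $c_1,c_2>0$ such that $c_1/R\le\gamma_Q(R)\le c_2/R$ for all large $R$.*

*Proof.* The function $v$ is the support function of a compact convex set. It is differentiable almost everywhere, and at such points the solution of (2) is unique. The feasible matrices of rank one are the $zz^\top$ with $z\in\Lambda$, so uniqueness makes (b) and (c) equivalent.

By Lemma 3.2, Theorem 3.2 and positive homogeneity in $Q$, (b) implies (a) almost everywhere.

For positive integers $n,k$, let $\mathcal N_{n,k}$ be the closed set of all $Q$ which admit a (3)-feasible $X$ with

$$\|X\|\le k,\qquad\big(b^\top Xb-v(Q)\big)(1+\|X\|)\le1/n .$$

The inexact matrices in $\bigcap_n\bigcup_k\mathcal N_{n,k}$ form a Borel set. By Theorem 3.1, it meets every coset of $\mathcal V$ in a null set of that coset, so it is null by Fubini's theorem. Hence almost every inexact $Q$ obeys an estimate of the form (7). This excludes (a) and gives the lower bound on $\gamma_Q$. The upper bound is Proposition 2.1(d). □

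Regularity was not used for uniqueness or for non-attainability, and the inexact matrices form an open set. We therefore obtain a converse to the theorem of [15].

**Corollary 3.1.** *Assume (F) and let $\mathcal P$ be admissible. If uniqueness of the solution of (2) always ensures attainability in (3), then $v(Q)=\operatorname{opt}(Q)$ for all $Q$.*

Objectives in relaxation labelling are not generic, since only certain pairs of distinct blocks interact. The equivalence survives this restriction.

**Corollary 3.2.** *Consider an m-StQP with $m\ge3$, a connected simple graph on its blocks, and a regular cone $\mathcal P$. Let $\mathcal Q$ be the space of symmetric matrices whose block $Q_{ij}$ vanishes unless $\{i,j\}$ is an edge. For almost every $Q\in\mathcal Q$, the dual is attained if and only if $Q$ is exact.*

*Proof.* Let $Q\in\mathcal Q$ and suppose $\mathcal V\cap\mathcal Q\subseteq\mathcal A_Q$. Every edge can be written as $\{i,j\}$, where $j$ has a further neighbour $k$. Let $h$ be the difference of rows $i$ and $k$ of $H$, and let $c$ be supported in block $j$. Then $\operatorname{sym}(hc^\top)\in\mathcal V\cap\mathcal Q$, so $h\circ Zc\in z\circ L^\perp$.

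Vectors in $L^\perp$ are constant on blocks. Thus the columns of $Z_{ij}$ are multiples of the $i$-th block $z^{(i)}$ of $z$. Now $HZ=ez^\top$ gives $Z_{ij}=z^{(i)}(z^{(j)})^\top$. Hence $Q\bullet Z=z^\top Qz$, and $Q$ is exact. Lemma 3.1 and Fubini's theorem now give non-attainability for almost all inexact $Q\in\mathcal Q$.

Conversely, the objective is affine in each block, so it is maximized at a vertex. The exact matrices in $\mathcal Q$ thus form the union of the finitely many convex sets $\{Q\in\mathcal Q:v(Q)\le p^\top Qp\}$, where $p$ is a vertex of $\Lambda$. Almost every exact $Q$ is interior to one of them, relative to $\mathcal Q$.

For this $p$, choose a neighbour $j(i)$ of every block $i$, and define $N\in\mathcal Q$ by

$$q_N(x)=\sum_i\big((e-p^{(i)})^\top x^{(i)}\big)\big(e^\top x^{(j(i))}\big).$$

Every feasible $Z$ satisfies $\operatorname{trace}Z\le m$, so

$$P_p\bullet Z=\operatorname{trace}Z-2p^\top Za+m\le2(m-p^\top Za)=2N\bullet Z .$$

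For small $t>0$ it follows that $v(Q+tP_p)\le v(Q+2tN)=p^\top Qp$. Hence $Q\in\mathcal E_t$, and Theorem 3.2 applies after rescaling. □

**Remark 3.1.** Burer's formulation [2] for the constraints $Ax=\bar b$ corresponds to $H=\begin{bmatrix}1&0\\0&A\end{bmatrix}$ and $b=[1,\bar b^\top]^\top$, with the lower right block $X''$ of $X$ required to be diagonal. This restriction is immaterial here. Adding

$$[-\bar b,I]^\top\big(\|X''\|I-X''\big)[-\bar b,I]$$

to $X$ makes that block diagonal, preserves feasibility and value, and increases the norm by at most a constant factor. So Theorem 3.3 holds for Burer's dual over every polytope containing a positive point.

**Remark 3.2.** Inexact objectives exist at every level of Parrilo's hierarchy once an m-StQP has a block of size at least five. By Dickinson et al. [4], for each $r$ there is a copositive $5\times5$ matrix $A$ with $(e^\top\xi)^rq_A(\xi)\notin\mathcal P_r$. Let $Q$ equal $-A$ on five coordinates $\xi$ of that block and zero elsewhere. Then $\operatorname{opt}(Q)\le0$.

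If $v(Q)\le0$, then (4) gives $-wq_Q\in\mathcal P_r+\mathcal I$. Substitute $e^\top\xi$ for one coordinate in each other block, and zero for all remaining coordinates. This nonnegative substitution maps into $L$ and yields $m^r(e^\top\xi)^rq_A(\xi)\in\mathcal P_r$, a contradiction. By Corollary 3.1, the Frank–Wolfe type theorem fails at every level.

**Remark 3.3.** Non-attainability can have probability close to one. Take $m$ blocks of size two, with $\xi_i=x_{i+}-x_{i-}$. Let $W$ be drawn from the Gaussian orthogonal ensemble, with off-diagonal variance one. Let $Q$ be the matrix of $\xi^\top W\xi$ plus an independent perturbation which has a density and norm at most one.

Ghosh et al. [8, Theorem 1.2] prove that for some $\delta>0$, with probability tending to one, there is a pseudo-expectation of degree $m^\delta$ on $\{\pm1\}^m$ which gives $\xi^\top W\xi$ a value of at least $(2-o(1))m^{3/2}$. By Parisi's formula, recalled there, the true maximum is about $1.53\,m^{3/2}$. The perturbation and the passage to $[-1,1]^m$ change these values by $O(m)$.

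Since $x_{i\pm}=(1\pm\xi_i)/2$ equals its own square on $\{\pm1\}^m$, the pseudo-expectation is nonnegative on $\mathcal P_r$ whenever $2(r+2)\le m^\delta$. Divided by $m^r$, it yields a feasible point of (2). At such levels, Theorem 3.3 shows that the dual is attained with probability tending to zero. By [15], the copositive dual is attained with probability one.

## 4. The role of the assumptions

For the doubly nonnegative cone, (F) describes precisely the polytopes for which Theorem 3.3 holds.

**Theorem 4.1.** *If (F) fails and $\mathcal P=\mathcal P_0$, then there is a nonempty open set of inexact matrices $Q$ for which (3) is attained.*

*Proof.* Let $V=[p_1,\dots,p_5]$ list the vertices of a face violating (F). Denote their supports by $\sigma_k$ and the union of these by $\sigma$. The face equals $\{x\in\Lambda:\operatorname{supp}x\subseteq\sigma\}$ and its barycenter is positive on $\sigma$, so $L_\sigma=\operatorname{range}V$. Also $V^\top a=e$. Put $T=(V^\top V)^{-1}V^\top$ and $\Pi=I-VT$. The row $t_k^\top$ of $T$ is positive on $\sigma_k$ and zero elsewhere. Indices $k$ are taken modulo 5.

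We first construct a stable problem of order five from Lovász's umbrella (see, e.g., [7]). Let $K_0$ have the rows

$$c_k^\top=\theta\,\big[\sqrt{\cos(\pi/5)},\ \cos(2\pi k/5),\ \sin(2\pi k/5)\big],$$

with $\theta>0$ chosen so that $C_0=K_0K_0^\top$ satisfies $e^\top C_0e=1$. The entries of $C_0$ vanish at the positions $\{k,k+2\}$ and are positive elsewhere. Let $N_0$ be the zero-one matrix indicating these positions, and let $S_0$ be the orthogonal projector onto $\ker C_0$.

Any three of the $c_k$ are linearly independent. The five matrices $Y_k=\operatorname{sym}(c_kc_{k+2}^\top)$ are also independent: a nonzero $u$ orthogonal to $c_{k+3}$ and $c_{k+4}$ satisfies $u^\top Y_ju\ne0$ exactly for $j=k$.

Consider the pair

$$\begin{aligned}&\max\{A\bullet C:e^\top Ce=1,\ C\text{ doubly nonnegative}\},\\&\min\{\nu:\nu ee^\top-A=S+N,\ S\text{ positive-semidefinite},\ N\ge0\}.\end{aligned}\tag{11}$$

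Both problems are strictly feasible. Hence they have complementary solutions, and these stay bounded if $A$ does. For $A_0=-S_0-N_0$, the points $C_0$ and $(0,S_0,N_0)$ are solutions.

They are the only ones. An optimal $C$ equals $K_0WK_0^\top$, where the symmetric $3\times3$ matrix $W$ is orthogonal to all $Y_k$, and is therefore a multiple of $I$. An optimal $N$ is supported where $N_0$ is, and satisfies $K_0^\top(N-N_0)K_0=0$. So $N=N_0$, and then $S=S_0$.

Consequently, the solutions $C$ and $(\nu,S,N)$ of (11) tend to $C_0$ and $(0,S_0,N_0)$ as $A\to A_0$. For $A$ near $A_0$, complementarity forces $\operatorname{rank}C=3$ and $C_{k,k+2}=0$. We may thus write $C=KK^\top$ with $K\to K_0$ and $SK=0$. From now on, $c_k^\top$ denotes the rows of $K$.

Let $N_1$ be the $M\times M$ matrix with zeros on $\sigma\times\sigma$ and ones elsewhere, and put

$$Q_0=-(T^\top S_0T+\Pi)-(T^\top N_0T+N_1).$$

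Then $V^\top Q_0V=A_0$ and $v(Q_0)=0$, the latter value being attained at $VC_0V^\top$. A point $x\in\Lambda$ with $x^\top Q_0x=0$ would satisfy $\Pi x=0$, and $(Tx)(Tx)^\top$ would solve (11) for $A_0$. This is impossible. So $Q_0$ and all matrices near it are inexact.

For $Q$ near $Q_0$, solve (11) with $A=V^\top QV$ and put

$$D=\nu aa^\top-Q-T^\top(S+N)T-\Pi-N_1 .$$

Then $V^\top DV=0$, and $D\to0$ as $Q\to Q_0$. We shall absorb this remainder into a dual solution.

Let $\bar c=K^\top e$. The vectors $\bar c,c_{k+2},c_{k+3}$ form a basis of $\mathbb R^3$, also in the limit, because the last two are independent and orthogonal to $c_k$, whereas $\bar c^\top c_k>0$. For $i\in\sigma_k$, expand row $i$ of $DVK$ as

$$-h_i\bar c^\top+\alpha_ic_{k+2}^\top+\beta_ic_{k+3}^\top .$$

Collect these coefficients in vectors $h^k,\alpha^k,\beta^k$ supported in $\sigma_k$. They tend to zero as $Q\to Q_0$, and they are orthogonal to $p_k$ because $p_k^\top DVK=0$. In particular, $\sum_kh^k$ is orthogonal to $L_\sigma$. It therefore agrees on $\sigma$ with some $h\in L^\perp$, which we choose to depend linearly on it, so that $h\to0$. Put

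$$N_2=\operatorname{sym}\sum_k\big(\alpha^kt_{k+2}^\top+\beta^kt_{k+3}^\top\big),\qquad D'=D+\operatorname{sym}(ha^\top)-N_2 .$$

Since $h$, $\alpha^k$ and $\beta^k$ are orthogonal to the columns of $V$, the rows of $D'VK$ indexed by $\sigma$ vanish. Split $D'=D''+N_3$, where $D''$ retains the entries in $\sigma\times\sigma$. Then $D''VK=0$, and

$$\nu aa^\top+\operatorname{sym}(ha^\top)-Q=(T^\top ST+\Pi+D'')+(T^\top NT+N_1+N_2+N_3).$$

The first bracket annihilates $VK$, which has rank three, and it tends to a positive-semidefinite matrix of corank three. So it is positive-semidefinite for $Q$ near $Q_0$. The second bracket has no negative entries for such $Q$, because $N_2$ and $N_3$ tend to zero and are supported where $T^\top N_0T+N_1$ is positive.

Write $h=H^\top u$ with $b^\top u=0$. Then $X=\nu yy^\top+\operatorname{sym}(uy^\top)$ is (3)-feasible with value $\nu$. The (2)-feasible matrix $VCV^\top$ has the same value, so $X$ is optimal. □

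**Remark 4.1.** Scaling invariance cannot be dropped from Theorem 3.1 either. Let $\mathcal S$ be the dual of the doubly nonnegative cone, let $v$ be the corresponding bound, and let $\mathcal K^*$ consist of the copositive matrices in the closed cone $\mathcal S+\mathcal V$. The associated cone of quadratic forms satisfies (P1). Since $\mathcal S\subseteq\mathcal K^*\subseteq\mathcal S+\mathcal V$, it yields the same bound $v$.

Nevertheless, its dual is attained for every inexact $Q$. Indeed, the copositive dual has the value $\operatorname{opt}(Q)<v(Q)$. So there is $X$ with $b^\top Xb=v(Q)$ for which $H^\top XH-Q$ is copositive. This matrix is value-equivalent to $v(Q)aa^\top-Q$, which lies in $\mathcal S+\mathcal V$ by (4). Hence it belongs to $\mathcal K^*$.

## References

[1] I. M. Bomze, J. Cheng, P. J. C. Dickinson and A. Lisser, *A fresh CP look at mixed-binary QPs: new formulations and relaxations*, Math. Program. **166** (2017), 159–184.

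[2] S. Burer, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Math. Program. **120** (2009), 479–495.

[3] D. Cifuentes, S. S. Dey and J. Xu, *Sensitivity analysis for mixed binary quadratic programming*, arXiv:2312.06714.

[4] P. J. C. Dickinson, M. Dür, L. Gijben and R. Hildebrand, *Scaling relationship between the copositive cone and Parrilo's first level approximation*, Optim. Lett. **7** (2013), 1669–1679.

[5] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc. **139** (2011), 2519–2527.

[6] M. Dür, B. Jargalsaikhan and G. Still, *Genericity results in linear conic programming – a tour d'horizon*, Math. Oper. Res. **42** (2017), 77–94.

[7] B. Gärtner and J. Matoušek, *Approximation Algorithms and Semidefinite Programming*, Springer, 2012.

[8] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran, *Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes*, arXiv:2009.01874.

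[9] D. Hou, T. Tang and K.-C. Toh, *A low-rank augmented Lagrangian method for doubly nonnegative relaxations of mixed-binary quadratic programs*, arXiv:2502.13849.

[10] S. Kim and M. Kojima, *Strong duality of a conic optimization problem with a single hyperplane and two cone constraints*, arXiv:2111.03251.

[11] S. Kim, M. Kojima and K.-C. Toh, *A Lagrangian–DNN relaxation: a fast method for computing tight lower bounds for a class of quadratic optimization problems*, Math. Program. **156** (2016), 161–187.

[12] J. E. Maxfield and H. Minc, *On the matrix equation $X'X=A$*, Proc. Edinburgh Math. Soc. **13** (1962), 125–129.

[13] P. A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, Ph.D. thesis, California Institute of Technology, 2000.

[14] G. Pataki, *Bad semidefinite programs: they all look the same*, SIAM J. Optim. **27** (2017), 146–172.

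[15] W. Schachinger and I. M. Bomze, *A conic duality Frank–Wolfe type theorem via exact penalization in quadratic optimization*, Math. Oper. Res. **34** (2009), 83–91.

[16] M. Wang and Y. Xia, *The projected Hessian quantification theorem: exact duality for constrained eigenvalues*, arXiv:2609.18538.

[17] L. F. Zuluaga, J. Vera and J. Peña, *LMI approximations for cones of positive semidefinite forms*, SIAM J. Optim. **16** (2006), 1076–1091.
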